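# Anderson Mixing for Smoothed Policy Iteration: Acceleration, Stabilization, and Nearly Quadratic Time for Sparse MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson mixing is used to speed up dynamic programming and reinforcement learning, but the standard analysis measures the speed-up by a gain that is observed during the run and may be trivial. We prove a global worst-case guarantee. Consider any discounted Markov decision process with $n$ states, $A$ actions and $Z$ nonzero transition probabilities. A smoothed policy iteration with Anderson mixing solves its Bellman equation, under either the max or the MellowMax operator, with $\tilde O(nA^{3/4})$ policy evaluations. A regularized version tolerates inexact evaluations and runs in total time $\tilde O(nA^{3/4}Z)$. The horizon $1/(1-\gamma)$ and the accuracy enter only through logarithms. For sparse problems with a bounded number of actions the time is $\tilde O(n^2)$, whereas earlier methods with this horizon dependence take $\tilde O(n^{2.5})$ time or at least matrix multiplication time. The key is a spectral theorem valid for every MDP: after preconditioning by policy evaluation, the Newton system of the improvement step has $i$th eigenvalue between $1/A$ and $8n^2/i^2$.

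## 1 Introduction

Solving the Bellman equation of a Markov decision process (MDP) is the basic computation behind reinforcement learning (RL) [1]. Its main difficulty is the horizon $H=1/(1-\gamma)$. Value iteration needs about $H$ sweeps per digit of accuracy. Policy iteration is usually much faster, but its polynomial bounds also grow linearly in $H$ [2, 3]. For $\gamma$ close to one it can take exponentially many steps [4, 5], even on deterministic problems [6]. Interior point methods depend only on $\log H$ [7–10], but they maintain dense matrices and gain little from sparse transitions.

Anderson mixing [11] is a natural candidate for closing this gap. It is a multisecant quasi-Newton method [12], it reduces to GMRES on affine problems [13], and it needs only residual evaluations. It has been applied to value iteration [14] and to deep RL [15]. Sun et al. [16] combined it with damping, regularization and the smooth MellowMax operator [17]. Following Evans et al. [18], they showed that each step gains a factor $\theta_k\le1$, up to higher-order terms. Their bound is local, and nothing in it prevents $\theta_k=1$. In fact, methods confined to the span of past Bellman updates cannot improve the rate $\gamma^k$ uniformly in the number of states [19]. Recent work studies when windowed mixing converges globally [20] or beats the contraction factor [21] for general contractions. None of these results gives an improved complexity bound for MDPs.

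In this paper we show that smoothing, damped mixing and regularization do give such a bound, provided the mixing is applied to the residual of a smoothed policy improvement step. We prove that this residual has a universal spectral structure (Theorem 1). As a consequence, $k$ steps of Anderson mixing reduce it by a factor $\exp(-\Omega(k^2/(n\sqrt A)))$ in every MDP (Theorem 2). The resulting policy iteration converges globally (Theorem 3), and a regularized form of the mixing is stable under errors (Theorem 4). Our main result (Theorem 5) is that

$$\text{every discounted MDP can be solved to accuracy }\varepsilon\text{ in time }\ nA^{3/4}Z\cdot\operatorname{polylog}(nAH/\varepsilon).$$

To our knowledge, this is the first $\tilde O(n^2)$ bound for sparse stochastic MDPs with polylogarithmic dependence on the horizon. Bounds of this order or better were known for deterministic MDPs and the related generalized flow problems [22, 23].

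Several ingredients are borrowed. The outer loop is primal path following [24, 25]. The use of eigenvalue tails in Krylov bounds comes from Axelsson and Lindskog [26], and Spielman and Woo [27] applied it to graph preconditioners. Stopping random walks at random terminals is a device from dynamic graph algorithms [28]. Our regularized mixing is a form of Nyström preconditioning [29], applied implicitly as in [30]. Policies are evaluated with the directed Laplacian solver of [31]. The new ingredient is Theorem 1, which makes these tools effective for MDPs, whose Newton systems are not Laplacian systems.

## 2 Acceleration and Convergence Analysis of Smoothed Policy Iteration

We first define the improvement step and the residual to be mixed. We then relate them to Newton's method and derive the convergence rates. All proofs are in the appendices.

**Background.** An MDP has $n$ states, $A$ actions, rewards $r\in[0,1]^{N}$ with $N=nA$, and a discount $\gamma\in[0,1)$. Its transition matrix $P\in\mathbb R^{N\times n}$ is known and has $Z\ge N$ nonzero entries. For $\omega\in(0,\infty]$ let

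$$mm_\omega(Q(s,\cdot))=\frac1\omega\log\Big(\frac1A\sum_a e^{\omega Q(s,a)}\Big),\qquad mm_\infty=\max .$$

Let $V^*$ be the solution of $V(s)=mm_\omega\big((r+\gamma PV)(s,\cdot)\big)$. A policy $\pi$ has transition matrix $P_\pi$ and value

$$V^\pi=(I-\gamma P_\pi)^{-1}r_\pi,\qquad r_\pi(s)=\sum_a\pi_{sa}\big(r_{sa}-\omega^{-1}\log(A\pi_{sa})\big).$$

Then $V^\pi\le V^*$, with equality for some policy [1, 32]. For $\omega=\infty$ these are the usual value functions.

A *policy evaluation* means solving one linear system in $I-\gamma P_\pi$ or in its transpose. For a target accuracy $\varepsilon\in(0,1]$ put $\Lambda=2NH(1+1/\omega)/\varepsilon$. The notation $\tilde O$ hides powers of $\log(\Lambda/\delta)$, where $\delta$ is a failure probability. Time is counted in arithmetic operations. Products and functions of vectors are taken entrywise.

### 2.1 Anderson Mixing in Smoothed Policy Iteration

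Fix a policy $\pi$ with positive entries. Its state and state-action occupancies are

$$\rho=(I-\gamma P_\pi)^{-\top}\mathbf 1,\qquad x_{sa}=\rho_s\pi_{sa}.$$

They satisfy $\rho_s\ge1$ and $\sum_s\rho_s=nH$. Define $E\in\mathbb R^{N\times n}$ by $(Ev)_{sa}=v_s$, and put

$$B=E-\gamma P,\qquad X=\operatorname{diag}(x),\qquad L=E^\top XB=\operatorname{diag}(\rho)(I-\gamma P_\pi),\qquad M=XBL^{-1}.$$

The map $\pi\mapsto x$ is a bijection from positive policies onto $\{x>0:B^\top x=\mathbf 1\}$. For a reward vector $c\in\mathbb R^N$ and an entropy weight $\kappa\ge0$, we consider on this set the smoothed objective

$$\Phi(x)=J(x)+\sum_{s,a}\log x_{sa},\qquad J(x)=\sum_{s,a}x_{sa}\big(c_{sa}-\kappa\log(A\pi_{sa})\big).$$

If $(c,\kappa)=(br,b/\omega)$, then $J(x)=b\sum_sV^\pi(s)$. The smoothing therefore fades as $b$ grows.

For $u\in\mathbb R^N$, let $\bar u_s$ and $\operatorname{Var}_s(u)$ be the mean and variance of $u_{sa}$ under $a\sim\pi_s$. Define a vector $g$ and a symmetric matrix $W$ by

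$$g=\mathbf 1+X\big(c-\kappa\log(A\pi)\big),\qquad (Wu)_{sa}=u_{sa}+\kappa x_{sa}(u_{sa}-\bar u_s).$$

Thus $u^\top Wu=\|u\|_2^2+\kappa\sum_s\rho_s\operatorname{Var}_s(u)$. For the max operator, $\kappa=0$ and $W=I$. For $d\in\mathbb R^n$ define

$$u(d)=W^{-1}(g-Md),\qquad e(d)=M^\top u(d).\tag{1}$$

Each block of $W$ is diagonal minus rank one. One residual $e(d)$ therefore costs two policy evaluations and $O(Z)$ further operations.

The improvement step finds an approximate fixed point of $d\mapsto d+e(d)$ and then sets

$$\pi'_{sa}\ \propto\ \pi_{sa}\big(1+u(d)_{sa}\big).\tag{2}$$

When $\kappa=0$, the factor in (2) is $2+x_{sa}(c+\gamma Pv-Ev)_{sa}$ with $v=L^{-1}d$. So (2) moves probability smoothly toward actions with a larger advantage.

We compute the fixed point by damped Anderson mixing with full memory. From $d_0=0$ and with damping $\beta>0$,

$$\alpha^{(k)}\in\operatorname*{argmin}_{\sum_i\alpha_i=1}\Big\|\sum_{i=0}^k\alpha_ie(d_i)\Big\|_2,\qquad \hat d_k=\sum_{i=0}^k\alpha_i^{(k)}d_i,\qquad d_{k+1}=\hat d_k+\beta\sum_{i=0}^k\alpha^{(k)}_ie(d_i).\tag{3}$$

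### 2.2 Connection with Newton's Method and the Spectrum of the Residual

The residual $e$ is affine, with Jacobian $-K$ where

$$K=M^\top W^{-1}M.$$

Write $\|y\|_K=(y^\top Ky)^{1/2}$, and similarly for other positive definite matrices. We measure how far $\pi$ is from maximizing $\Phi$ by

$$\psi(\pi;c,\kappa)=\min_v\|g-XBv\|_{W^{-1}}.$$

**Proposition 1.** *We have $K\succeq I/A$, so $e$ has a unique zero $d^*$. Put $u^*=u(d^*)$. Then $Xu^*$ is the Newton step for $\Phi$ subject to $B^\top x=\mathbf 1$, and $\|u^*\|_W=\psi(\pi;c,\kappa)$. Moreover $\|d^*\|_K\le\|g\|_2$, and for all $d$,*

$$\|u(d)-u^*\|_2\le\|d-d^*\|_K\le\sqrt A\,\|e(d)\|_2 .$$

Anderson mixing thus recovers a Newton step from policy evaluations alone. Its speed is governed by the spectrum of $K$.

**Theorem 1.** *For every MDP, every $\gamma\in[0,1)$, every positive policy and every $\kappa\ge0$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $K$ satisfy*

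$$\frac1A\le\lambda_i\le\frac{8n^2}{i^2}\qquad(1\le i\le n).$$

The bound involves neither the horizon, nor a mixing time, nor the smallest transition probability. The condition number of $K$ can be of order $n^2$, but only $O(\sqrt n)$ eigenvalues exceed $n$. A method with memory can remove these one at a time.

The idea of the proof is as follows. We make $j$ random states absorbing, which changes $M$ by a matrix of rank at most $j$. The squared norm of each remaining column is then controlled by the number of *distinct* states that the time-reversed chain visits before absorption. This number is at most $n/(j+1)$ on average, however long the chain runs.

### 2.3 Convergence Rate Analysis

**Theorem 2.** *For every MDP, every positive policy and every $\beta>0$, iteration (3) satisfies*

$$\|e(\hat d_{2j})\|_2\le2\exp\Big(-\frac{j^2}{n\sqrt{2A}}\Big)\|e(d_0)\|_2\qquad(j\ge1).$$

This is an a priori bound on the gain from mixing, and it needs no assumption on the coefficients $\alpha^{(k)}$. Up to logarithms, the number of steps is

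$$\nu=\sqrt n\,A^{1/4}.$$

Without mixing, even the best constant damping can have contraction factor $1-O(n^{-2})$, as Section 4 shows.

For the outer loop, set

$$h=\frac1{100\sqrt N},\qquad \sigma=\frac1{100NH(1+1/\omega)},\qquad \iota=\frac{h}{44nH^2(1+\kappa nH)}.$$

Let $\mathrm{Improve}(\pi;c,\kappa)$ denote update (2) with $u(d)$ replaced by any vector $\tilde u$ such that $\|\tilde u-u^*\|_2\le\iota$.

> **Algorithm 1: Smoothed policy iteration**
>
> 1. Let $\pi$ be uniform. Compute an estimate $\tilde x$ of its occupancy with entrywise relative error at most $h$. Set $c=-1/\tilde x$.
> 2. Repeat $\pi\leftarrow\mathrm{Improve}(\pi;c,0)$ and $c\leftarrow(1-h)c$ until $\|c\|_\infty\le\sigma$.
> 3. Set $b=\sigma$. While $b<2N/\varepsilon$, do $\pi\leftarrow\mathrm{Improve}(\pi;br,b/\omega)$ and $b\leftarrow(1+h)b$.
> 4. Return $\pi$.

**Theorem 3.** *All policies in Algorithm 1 are positive. After $O(\sqrt N\log\Lambda)$ improvement steps it returns a policy with $\|V^*-V^\pi\|_\infty\le\varepsilon$. If each step is computed by (3) with exact evaluations, the total number of policy evaluations is $O(nA^{3/4}\log^{3/2}\Lambda)$.*

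This guarantee is deterministic and global. It remains polynomial in $n$ when $1-\gamma$ is exponentially small, which is the regime of the exponential lower bounds for greedy policy iteration.

## 3 Stabilization Analysis and the Fast Method

Theorem 3 does not yet give a fast algorithm. Theorem 2 assumes exact evaluations, and a memory of $\sqrt n$ dense vectors costs $n^{3/2}$ operations per step. We remove both obstacles by regularizing the mixing and choosing its memory at random.

### 3.1 Regularized Mixing

Fix $\delta_0\in(0,1)$ and set

$$\eta=\frac n{\sqrt A},\qquad \beta=\frac1{2\eta},\qquad \ell=\log\frac{3n}{\delta_0},\qquad m=\lceil8\ell(10\nu+16\ell+1)\rceil .$$

Let $n'\in[n,2n)$ be a power of two, and let $\Omega$ consist of the first $n$ rows of the $\pm1$ Walsh–Hadamard matrix of order $n'$. Let $D$ be a diagonal matrix of independent random signs. The memory $\Delta\in\mathbb R^{n\times m}$ consists of $m$ independent uniformly chosen columns of $D\Omega/\sqrt m$. A product with $\Delta$ or $\Delta^\top$ costs $O(n\log n+m)$ operations.

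The steps in $\Delta$ produce the residual differences $-K\Delta$. We choose the mixing coefficients $\tau$ to minimize

$$\|e(d)-K\Delta\tau\|_{K^{-1}}^2+\eta\|\tau\|_2^2 .$$

This is regularized type-I Anderson mixing [12]. The mixed iterate $d+\Delta\tau$ is

$$\mathrm{Mix}(d)=d+\Delta\big(\eta I+\Delta^\top K\Delta\big)^{-1}\Delta^\top e(d).\tag{4}$$

The only dense matrix stored is of size $m\times m$, and $m^2=\tilde O(n\sqrt A)$.

### 3.2 Stability under Inexact Evaluation

Let $\Psi$ be the map that applies $\mathrm{Mix}$, then the damped step $d\mapsto d+\beta e(d)$, and then $\mathrm{Mix}$ again. We combine it with the stationary two-term extrapolation of [33]. With $q=1-1/(\sqrt2\,\nu)$ and $d_{-1}=d_0=0$,

$$d_{k+1}=(1+q^2)\Psi(d_k)-q^2d_{k-1}+\xi_k.\tag{5}$$

Here $\xi_k$ stands for an arbitrary error made in step $k$.

**Theorem 4.** *With probability at least $1-\delta_0$ over $\Delta$, for every sequence of errors and every $k\ge1$,*

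$$\|d_k-d^*\|_K\le(2k+1)q^k\|g\|_2+2\nu^2\max_{i<k}\|\xi_i\|_K .$$

The regularized method keeps the $\tilde O(\nu)$ step count of Theorem 2, and it amplifies errors only by a polynomial factor.

### 3.3 Algorithm and Running Time

We evaluate policies with the following result. It is the nearly linear time solver for row or column diagonally dominant systems of Cohen et al. [31], which uses the reductions of [34], applied to $I-\gamma P'$ and its transpose.

**Fact 1.** *Let $P'$ be an $n\times n$ stochastic matrix with $Z'$ nonzero entries, and let $\zeta,\delta'\in(0,1/2)$. Given $y$, one can compute in time $Z'\operatorname{polylog}(nH/(\zeta\delta'))$ a vector that, with probability at least $1-\delta'$, is within Euclidean distance $\zeta\|y\|_2$ of $(I-\gamma P')^{-1}y$. The same holds for $(I-\gamma P')^{-\top}y$.*

> **Algorithm 2: Improvement by regularized Anderson mixing**
>
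> All evaluations use Fact 1 with $\zeta=(\Lambda/\delta)^{-C_0}$, for a large absolute constant $C_0$.
>
> 1. Evaluate $\rho$, and form $g$ and $W$.
> 2. Draw a fresh memory $\Delta$. Form $\eta I+\Delta^\top K\Delta$ with $m$ products by $K$, and invert it.
> 3. Run (5) for $O(\nu\log\Lambda)$ steps.
> 4. Apply update (2) at the last iterate.

**Theorem 5 (main result).** *For every MDP, every $\gamma\in[0,1)$, $\omega\in(0,\infty]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 with Algorithm 2 as its improvement step runs in time*

$$nA^{3/4}Z\cdot\operatorname{polylog}(\Lambda/\delta).$$

*With probability at least $1-\delta$ it returns a policy with $\|V^*-V^\pi\|_\infty\le\varepsilon$.*

One more evaluation gives $V^*$ and $Q^*=r+\gamma PV^*$ to accuracy $2\varepsilon$. Since the horizon enters only through logarithms, the theorem also covers undiscounted problems.

**Corollary 1.** *Suppose the average-reward optimality equation $\lambda^*+y_s=\max_a(r+Py)_{sa}$ has a solution with scalar $\lambda^*$ and $\max y-\min y\le Y$, where $Y$ is known. Then with probability at least $1-\delta$, a policy with average reward at least $\lambda^*-\varepsilon$ from every state can be found in time $nA^{3/4}Z\cdot\operatorname{polylog}(2N(1+Y)/(\varepsilon\delta))$.*

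## 4 Comparison and Sharpness

**Comparison with earlier bounds.** The table lists running times for the max operator, up to logarithmic factors. The last column takes $A=O(1)$ and $Z=O(n)$. The matrix multiplication exponent is written $\omega_0$.

| Method | General MDP | Sparse MDP |
|---|---|---|
| Value iteration | $HZ$ | $nH$ |
| Variance-reduced value iteration [35] | $Z+NH^2$ | $nH^2$ |
| Lee and Sidford [7] | $\sqrt n\,(Z+n^2)$ | $n^{2.5}$ |
| van den Brand et al. [8] | $Nn+n^{2.5}$ | $n^{2.5}$ |
| General linear programming [9, 10] | at least $N^{\omega_0}+N^{2+1/18}$ | at least $n^{\omega_0}+n^{2+1/18}$ |
| **Theorem 5** | $nA^{3/4}Z$ | $n^2$ |

The improvement concerns long horizons, sparse transitions and few actions. For short horizons, dense transitions or many actions, the earlier bounds can be better.

**Sharpness of Theorem 1.** Take a cycle of $n\ge3$ states with the actions "left" and "right", the uniform policy, and $\kappa=0$. Then $x_{sa}=H/2$, and the Fourier vector of angle $\vartheta=2\pi j/n$ is an eigenvector of $K$ with eigenvalue

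$$\frac{1-2\gamma\cos\vartheta+\gamma^2}{2(1-\gamma\cos\vartheta)^2}.$$

This equals $1/2=1/A$ for $j=0$. For $1\le j<n$ it tends to $1/(1-\cos\vartheta)\ge n^2/(2\pi^2j^2)$ as $\gamma\to1$. So the lower bound of Theorem 1 is attained, and the upper bound is tight up to a constant at every index. In this example $I-\beta K$ has spectral radius at least $1-O(n^{-2})$ for every $\beta$, while Anderson mixing halves the residual in $O(\sqrt n)$ steps.

## 5 Discussion and Conclusion

Our results concern known tabular models, and we make no claim about function approximation. The residual we mix also differs from the Bellman residual used in [14–16]. The analysis suggests that this choice matters, since preconditioning by policy evaluation removes the horizon and leaves only a few large eigenvalues. We rebuild the memory at every improvement step. Whether reusing it can give a subquadratic algorithm is open, as is the best dependence on $A$.

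In summary, the Newton system of smoothed policy improvement obeys the same spectral bound in every MDP. Anderson mixing exploits this bound and yields a globally convergent policy iteration with $\tilde O(nA^{3/4})$ evaluations. With regularization, it solves sparse MDPs with a bounded number of actions in $\tilde O(n^2)$ time.

## A Proof: Newton Connection and Spectrum

**Proof of Proposition 1.** We have $E^\top M=I$ and $WE=E$. By Cauchy–Schwarz,

$$\|d\|_2^2=(Ed)^\top Md\le\|Ed\|_W\|Md\|_{W^{-1}}=\sqrt A\,\|d\|_2\|d\|_K .$$

Hence $K\succeq I/A$.

Differentiation gives $X\nabla\Phi=g$ and $-X\nabla^2\Phi\,X=W$. With $v=L^{-1}d^*$, the equation $e(d^*)=0$ reads

$$Wu^*=g-XBv,\qquad B^\top Xu^*=0.\tag{6}$$

These are the equations of the constrained Newton step. They also say that $Md^*$ is the $W^{-1}$-orthogonal projection of $g$ onto the range of $XB$. Therefore $\psi=\|Wu^*\|_{W^{-1}}=\|u^*\|_W$. Since $W\succeq I$, also $\|d^*\|_K\le\|g\|_{W^{-1}}\le\|g\|_2$. Finally,

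$$\|u(d)-u^*\|_2\le\|u(d)-u^*\|_W=\|d-d^*\|_K=\|e(d)\|_{K^{-1}}\le\sqrt A\,\|e(d)\|_2 .\qquad\square$$

**Proof of Theorem 1.** The lower bound is in Proposition 1. Since $K\preceq M^\top M$, it suffices to bound the eigenvalues of $M^\top M$. Write $\mathbf 1_s$ for the indicator vector of a state $s$.

*Step 1: the reversed chain.* Define $\hat P(o,s)=\gamma\rho_sP_\pi(s,o)/\rho_o$. The identity $\rho=\mathbf 1+\gamma P_\pi^\top\rho$ shows that row $o$ of $\hat P$ sums to $1-1/\rho_o<1$. So $\hat P$ defines a Markov chain with killing, and

$$L^\top=\operatorname{diag}(\rho)(I-\hat P),\qquad \mathbf 1^\top L=\mathbf 1^\top .$$

For a set of states $F$, let $G_F$ be the inverse of the principal submatrix $L_{FF}$, padded with zeros to size $n\times n$. For $o,s\in F$,

$$G_F(s,o)=\rho_s^{-1}(I-\hat P_{FF})^{-1}(o,s)\ge0 .$$

The last factor is the expected number of visits to $s$ by the reversed chain, started at $o$, before it leaves $F$ or is killed. Let $f(o,s)$ be the probability of at least one such visit, counting time zero. By the strong Markov property,

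$$G_F(s,o)=f(o,s)\,G_F(s,s).\tag{7}$$

*Step 2: a bound on each column.* We claim that for $o\in F$,

$$\|XBG_F\mathbf 1_o\|_2^2\le2\sum_{s\in F}f(o,s).\tag{8}$$

Put $v=G_F\mathbf 1_o$. For any vector $y$, call $\big(x_{sa}(By)_{sa}\big)_a$ the *block of $y$ at $s$*. Its entries sum to $(Ly)_s$. The left side of (8) is the sum of the squared norms of the blocks of $v$.

First fix $s\in F$ and let $y=G_F\mathbf 1_s$. This vector is nonnegative, vanishes outside $F$, and satisfies $y_t=\gamma(P_\pi y)_t$ for $t\in F\setminus\{s\}$. Its maximum is therefore attained at $s$. Hence $(By)_{sa}=y_s-\gamma(Py)_{sa}\ge0$ for every action $a$. So the block of $y$ at $s$ is nonnegative, and it sums to $(Ly)_s=1$.

If $s=o$, then $v=y$, and the block of $v$ at $s$ has squared norm at most $1$.

If $s\ne o$, put $v'=v-f(o,s)y$. By (7), $v'$ vanishes outside $F\setminus\{s\}$. On $F\setminus\{s\}$ we have $Lv'=\mathbf 1_o$. Thus $v'=G_{F\setminus\{s\}}\mathbf 1_o\ge0$. Since $v'_s=0$, the block of $v'$ at $s$ is nonpositive, and it sums to $(Lv')_s=-f(o,s)$. The block of $v$ at $s$ is therefore a difference of two nonnegative vectors, each with sum $f(o,s)$. Its squared norm is at most $2f(o,s)^2\le2f(o,s)$.

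Now consider the states $s\notin F$. There $v_s=0$, so all these blocks are nonpositive. The total of their entries is

$$\sum_{s\notin F}(Lv)_s=\mathbf 1^\top Lv-1=\mathbf 1^\top v-1\ge-1 .$$

Together they have squared norm at most $1$. Adding the three contributions and using $f(o,o)=1$ proves (8).

*Step 3: a random absorbing set.* Fix $0\le j<n$, and let $F$ be the complement of a uniformly random set of $j$ states. The sum in (8) is the expected number of distinct states that the reversed chain visits before it leaves $F$ or is killed. For $o\notin F$, this number and the column $G_F\mathbf 1_o$ are both zero.

Fix a full trajectory of the reversed chain from $o$, which is independent of $F$. List its states in order of first visit, and append the unvisited states in a fixed order. In any fixed ordering, the expected number of states that precede all $j$ random states is $(n-j)/(j+1)$. Averaging over the trajectory and summing over $o$, we find a set $F$ with

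$$\|XBG_F\|_{\mathrm{Frob}}^2\le\frac{2n^2}{j+1}.$$

*Step 4: conclusion.* The rows of $L(L^{-1}-G_F)=I-LG_F$ indexed by $F$ vanish. Hence $M-XBG_F$ has rank at most $j$. By the Eckart–Young theorem,

$$\sum_{i>j}\lambda_i(M^\top M)\le\frac{2n^2}{j+1}.$$

Given $i$, take $j=\lfloor i/2\rfloor$. Then $\lambda_i\le2n^2/((i-j)(j+1))\le8n^2/i^2$. $\square$

## B Proof: Convergence Results

**Proof of Theorem 2.** We first recall the equivalence with GMRES [13]. Let $e_0=e(d_0)$ and $\mathcal K_k=\operatorname{span}(e_0,\dots,K^{k-1}e_0)$, with $\mathcal K_0=\{0\}$. Suppose the affine hull of $d_0,\dots,d_k$ is $\mathcal K_k$. Then $\hat d_k$ minimizes $\|e\|_2$ over $\mathcal K_k$, so $e(\hat d_k)$ lies in $\mathcal K_{k+1}$ and is orthogonal to $K\mathcal K_k$.

If $e(\hat d_k)\in\mathcal K_k$, then $e(\hat d_k)^\top Ke(\hat d_k)=0$. The residual is then zero, and it stays zero. Otherwise $d_{k+1}\in\mathcal K_{k+1}\setminus\mathcal K_k$, and the next affine hull is $\mathcal K_{k+1}$. By induction,

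$$\|e(\hat d_k)\|_2\le\|p(K)e_0\|_2$$

for every polynomial $p$ of degree at most $k$ with $p(0)=1$.

If $j\ge n$, the right side can be made zero. If $j<n$, take

$$p(z)=p_j(z)\prod_{i\le j}(1-z/\lambda_i),$$

where $p_j$ is the degree-$j$ Chebyshev polynomial of the interval $[1/A,\,8n^2/j^2]$, normalized by $p_j(0)=1$. The product vanishes at $\lambda_1,\dots,\lambda_j$ and lies in $[0,1]$ at the other eigenvalues. By Theorem 1 those eigenvalues lie in the interval. There $|p_j|\le2\exp\big(-2j/\sqrt{8An^2/j^2}\big)$, which is the stated bound. $\square$

For Theorem 3 we need the following lemma.

**Lemma 1.** *Suppose $\psi(\pi;c,\kappa)\le0.05$. Then $\pi'=\mathrm{Improve}(\pi;c,\kappa)$ is positive, and $\psi(\pi';\theta c,\theta\kappa)\le0.03$ whenever $|\theta-1|\le h$.*

*Proof.* Write $u=u^*$ and $\psi=\|u\|_W$, so that $\|u\|_\infty\le\psi\le0.05$. Dividing the first equation of (6) by $x$ gives

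$$c-\kappa\log(A\pi)-Bv=\frac{u-1}{x}+\kappa(u-\bar u).\tag{9}$$

*The exact step.* By (6), $x^+=x(1+u)$ is positive and satisfies $B^\top x^+=\mathbf 1$. It is therefore the occupancy of $\pi^+=\pi(1+u)/(1+\bar u)$. Let $\varphi(z)=z-\log(1+z)$ and $w_{sa}=\varphi(u_{sa})-\varphi(\bar u_s)$. Substituting (9),

$$z^+:=g^+-X^+Bv=u^2+\kappa x^+w .$$

On $[-\psi,\psi]$ we have $|\varphi'|\le1.06\psi$ and $0\le\varphi''\le1.12$. Hence

$$|w|\le1.06\psi|u-\bar u|,\qquad 0\le\sum_a\pi_{sa}w_{sa}\le0.56\operatorname{Var}_s(u).$$

Writing $1+u=(1+\bar u)+(u-\bar u)$, we obtain

$$\Big|\sum_ax^+_{sa}w_{sa}\Big|\le(1.05\cdot0.56+0.06)\rho_s\operatorname{Var}_s(u)\le0.65\rho_s\operatorname{Var}_s(u).$$

Let $y$ satisfy $\|y\|_W=1$, so that $\|y\|_\infty\le1$. Splitting $y=(y-\bar y)+\bar y$ and applying Cauchy–Schwarz,

$$y^\top z^+\le\|u^2\|_2+1.12\psi\,\kappa\sum_{s,a}x_{sa}|u_{sa}-\bar u_s||y_{sa}-\bar y_s|+0.65\kappa\sum_s\rho_s\operatorname{Var}_s(u)\le2.77\psi^2 .$$

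Thus $\|z^+\|_{W^{-1}}\le2.77\psi^2$.

Since $\rho_s\operatorname{Var}_s(y)=\min_t\sum_ax_{sa}(y_{sa}-t)^2$, any two occupancies $x^{(1)},x^{(2)}$ satisfy

$$x^{(2)}\ge(1-\chi)x^{(1)}\ \Longrightarrow\ W^{(2)}\succeq(1-\chi)W^{(1)}\qquad(0\le\chi<1).\tag{10}$$

In particular $W^+\succeq0.95W$, and so $\|z^+\|_{(W^+)^{-1}}\le3\psi^2\le0.0075$.

*The inexact step.* We have $|(1+\tilde u)/(1+u)-1|\le2\iota$. So $\pi'$ is positive, and $\pi'=\pi^+(1+\epsilon_1)$ with $\|\epsilon_1\|_\infty\le5\iota$. From

$$\rho'-\rho^+=\gamma(I-\gamma P_{\pi'})^{-\top}(P_{\pi'}-P_{\pi^+})^\top\rho^+$$

we get $\|\rho'-\rho^+\|_1\le5\iota nH^2$. Since $\rho^+\ge\mathbf 1$, it follows that $x'=x^+(1+\epsilon_2)$ with

$$\|\epsilon_1\|_\infty,\ \|\epsilon_2\|_\infty\le\chi:=11\iota nH^2=\frac h{4(1+\kappa nH)}.$$

Now

$$g'-X'Bv=z^++\big[\epsilon_2z^+-\epsilon_2-\kappa x'\log(1+\epsilon_1)\big].$$

We have $\|z^+\|_2\le\|W^+\|_2^{1/2}\le1+\kappa nH$ and $\|x'\|_1=nH$. The bracket therefore has Euclidean norm at most $4\chi\sqrt N(1+\kappa nH)=0.01$. By (10) and $W'\succeq I$,

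$$\psi(\pi';c,\kappa)\le0.0075(1-\chi)^{-1/2}+0.01\le0.018 .$$

*Rescaling.* Replace $(c,\kappa,v)$ by $\theta(c,\kappa,v)$. A residual $z=g'-X'Bv$ becomes $\theta z+(1-\theta)\mathbf 1$. The new weight matrix dominates both $(1-h)W'$ and $I$. Hence

$$\psi(\pi';\theta c,\theta\kappa)\le\frac{1+h}{\sqrt{1-h}}\cdot0.018+h\sqrt N\le0.03 .\qquad\square$$

**Proof of Theorem 3.** *The invariant $\psi\le0.05$.* Initially, taking $v=0$ gives $\psi\le\|\mathbf 1-x/\tilde x\|_2\le0.011$. By Lemma 1, every pass through step 2 or step 3 then ends with $\psi\le0.03$, provided the invariant survives the switch between the two steps.

At the switch, $(c,0)$ with $\|c\|_\infty\le\sigma$ is replaced by $(\sigma r,\sigma/\omega)$. The matrix $W$ can only increase. Since $\sum_a\pi_{sa}|\log(A\pi_{sa})|\le2\log A$, the vector $g$ changes in Euclidean norm by at most

$$2\sigma nH\big(1+\omega^{-1}\log A\big)\le0.02 .$$

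So the invariant holds throughout.

*Accuracy.* At termination $(c,\kappa)=(br,b/\omega)$ with $b\ge2N/\varepsilon$, and (9) holds with $\|u\|_W\le0.05$. Let $\pi^*$ be an optimal policy, with occupancies $\rho^*$ and $x^*$. By the definition of $J$,

$$J(x^*)-J(x)=(x^*-x)^\top\big(c-\kappa\log(A\pi)\big)-\kappa\sum_s\rho_s^*\,\mathrm{KL}(\pi_s^*\|\pi_s).$$

Substitute (9), and use $B^\top(x^*-x)=0$ and $\sum_ax_{sa}(u_{sa}-\bar u_s)=0$. The right side becomes

$$\sum_{s,a}(1-u_{sa})+\sum_s\rho^*_s\Big[\kappa\Big(\sum_a\pi^*_{sa}(u_{sa}-\bar u_s)-\mathrm{KL}(\pi_s^*\|\pi_s)\Big)-\sum_a\pi^*_{sa}\frac{1-u_{sa}}{x_{sa}}\Big].$$

By the Gibbs variational inequality and $e^z\le1+z+z^2$ for $|z|\le1$, the first term in the square bracket is at most

$$\kappa\log\sum_a\pi_{sa}e^{u_{sa}-\bar u_s}\le\kappa\operatorname{Var}_s(u)\le0.05^2/\rho_s .$$

The subtracted term is at least $0.95/\rho_s$, because $x_{sa}\le\rho_s$. Each bracket is therefore negative, and

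$$b\sum_s\big(V^*(s)-V^\pi(s)\big)=J(x^*)-J(x)\le2N .$$

Every summand is nonnegative, so $\|V^*-V^\pi\|_\infty\le\varepsilon$.

*Counting.* Initially $x\ge1/A$, so $\|c\|_\infty\le2A$. Each loop therefore has $O(h^{-1}\log\Lambda)$ passes. In every call, $\kappa$, $\|c\|_\infty$, $\|g\|_2$ and $1/\iota$ are at most $\Lambda^{O(1)}$. The proof of Theorem 1 gives $\|M\|_2\le3n$, so $\|e(0)\|_2\le3n\|g\|_2$. By Theorem 2 and Proposition 1, $O(\nu\sqrt{\log\Lambda})$ steps of (3) give $\|u(\hat d_k)-u^*\|_2\le\iota$. The total follows from $\sqrt N\,\nu=nA^{3/4}$. $\square$

## C Proof: Regularized Mixing and Running Time

We use two standard inequalities.

* If $f$ is convex and 1-Lipschitz and $z$ is a vector of independent random signs, then $\Pr[f(z)\ge\mathbb Ef(z)+t]\le e^{-t^2/8}$ for $t\ge0$. This is due to Ledoux; see [36].
* If $S_1,\dots,S_m$ are independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R_0$, then $\Pr[\lambda_{\min}(\sum_iS_i)\le m/2]\le ne^{-m/(8R_0)}$. This is the matrix Chernoff bound [37].

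**Lemma 2.** *With probability at least $1-\delta_0$,*

$$\eta I+K^{1/2}\Delta\Delta^\top K^{1/2}\succeq\tfrac12(\eta I+K).$$

*Proof.* Let $C=K^{1/2}(K+\eta I)^{-1/2}$. It is symmetric and has norm at most one. By Theorem 1,

$$\|C\|_{\mathrm{Frob}}^2=\sum_i\frac{\lambda_i}{\lambda_i+\eta}\le\int_0^\infty\frac{dt}{1+\eta t^2/(8n^2)}\le\frac{5n}{\sqrt\eta}=5\nu .$$

Each column $z$ of $D\Omega$ is a vector of independent signs, so $\mathbb E\|Cz\|_2\le\sqrt{5\nu}$. Except with probability $2ne^{-\ell}$, all $n'$ columns satisfy

$$\|Cz\|_2^2\le(\sqrt{5\nu}+\sqrt{8\ell})^2\le10\nu+16\ell .$$

Condition on such a $D$. The sampled columns $z_1,\dots,z_m$ are independent, and $\mathbb Ez_iz_i^\top=I$ because $\Omega\Omega^\top=n'I$. The matrices

$$S_i=Cz_iz_i^\top C+\eta(K+\eta I)^{-1}$$

therefore have mean $I$ and norm at most $10\nu+16\ell+1$. By the choice of $m$, their average dominates $I/2$ except with probability $ne^{-\ell}$. Multiplying on both sides by $(K+\eta I)^{1/2}$ gives the claim. The total failure probability is at most $3ne^{-\ell}=\delta_0$. $\square$

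**Proof of Theorem 4.** Work on the event of Lemma 2, in the coordinates $y=K^{1/2}(d-d^*)$. By the Woodbury identity, the map (4) multiplies $y$ by

$$R=\eta\big(\eta I+K^{1/2}\Delta\Delta^\top K^{1/2}\big)^{-1},\qquad0\prec R\preceq I .$$

So $\Psi$ multiplies $y$ by the symmetric matrix $\Gamma=R(I-\beta K)R$.

Lemma 2 gives $\beta K\preceq R^{-1}$, and hence $\Gamma\succeq R^2-R\succeq-I/4$. Next, $K\succeq I/A$ and $\beta/A=1/(2\nu^2)=(1-q)^2\le1/2$. Hence $\Gamma\preceq(1-(1-q)^2)I$. Every eigenvalue $\mu$ of $\Gamma$ therefore satisfies

$$|\mu|\le1-(1-q)^2\le\frac{2q}{1+q^2}.$$

It follows that both roots $z_1,z_2$ of $z^2-(1+q^2)\mu z+q^2$ have modulus $q$.

Define $U_0=0$, $U_1=I$ and $U_{k+1}=(1+q^2)\Gamma U_k-q^2U_{k-1}$. The matrix $U_k$ is symmetric with eigenvalues $\sum_{i<k}z_1^iz_2^{k-1-i}$, so $\|U_k\|_2\le kq^{k-1}$. The solution of (5) is

$$y_k=(U_{k+1}-q^2U_k)y_0+\sum_{i<k}U_{k-i}K^{1/2}\xi_i .$$

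The theorem follows from $\|y_0\|_2=\|d^*\|_K\le\|g\|_2$ and $\sum_{i\ge1}iq^{i-1}=(1-q)^{-2}=2\nu^2$. $\square$

**Proof of Theorem 5.** There are $O(\sqrt N\log\Lambda)$ calls to Algorithm 2. Choose $\delta_0$ and $\delta'$ to be sufficiently small inverse powers of $\Lambda/\delta$. Each call uses fresh randomness, so with probability at least $1-\delta$ every use of Lemma 2 and Fact 1 succeeds. We work on this event.

*Accuracy of one call.* Call a quantity *moderate* if it is at most $(\Lambda/\delta)^{O(1)}$, with an absolute exponent that does not depend on $C_0$. The numbers $\kappa$, $\|g\|_2$, $\|d^*\|_2$, $1/\iota$, $1/\eta$ and $m$ are moderate. So are the norms of $X$, $B$, $L^{-1}$, $W^{\pm1}$, $K^{\pm1}$ and $\Delta$.

Since $\rho\ge\mathbf 1$, the computed $\rho$ has entrywise relative error at most $\zeta\sqrt n$. So $g$ is computed with error at most $\zeta$ times a moderate factor. The same is true of any product of $M$, $M^\top$ or $W^{-1}$ with a unit vector, and hence of the matrix $\eta I+\Delta^\top K\Delta$. That matrix dominates $\eta I$, so for large $C_0$ the same is true of its inverse.

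One step of (5) consists of a bounded number of these products. Its error therefore satisfies

$$\|\xi_k\|_K\le\zeta\Theta\big(1+\|d_k-d^*\|_K\big)$$

for a moderate $\Theta$. Choose $k_0=O(\nu\log\Lambda)$ with $(2k_0+1)q^{k_0}\|g\|_2\le\iota/3$. Then choose $C_0$ so large that

$$2\nu^2\zeta\Theta\big(2+(2k_0+1)\|g\|_2\big)\le\iota/3 .$$

By Theorem 4 and induction on $k$,

$$\|d_k-d^*\|_K\le(2k+1)q^k\|g\|_2+\iota/3\qquad(k\le k_0).$$

Proposition 1 gives $\|u(d_{k_0})-u^*\|_2\le2\iota/3$. For large $C_0$, computing $u(d_{k_0})$ adds an error of at most $\iota/3$. So Algorithm 2 implements $\mathrm{Improve}$. The estimate $\tilde x$ in step 1 of Algorithm 1 takes one more evaluation, and Theorem 3 gives the stated accuracy.

*Cost of one call.* The matrix $P_\pi$ has at most $Z$ nonzero entries, so a residual or a product with $K$ costs $\tilde O(Z)$. Also $m=\tilde O(\nu)$ and $\nu^2=n\sqrt A\le Z$. Therefore:

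* Forming $\Delta^\top K\Delta$ column by column costs $\tilde O(\nu Z)$.
* Inverting the regularized matrix by elimination costs $O(m^3)=\tilde O(\nu Z)$.
* Each of the $\tilde O(\nu)$ steps of (5) uses three residuals, four Walsh–Hadamard transforms and two products with the $m\times m$ inverse, at a cost of $\tilde O(Z)$.

One call costs $\tilde O(\nu Z)$, and the whole algorithm costs $\tilde O(\sqrt N\,\nu Z)=\tilde O(nA^{3/4}Z)$. $\square$

**Proof of Corollary 1.** Shift $y$ so that $0\le y\le Y$. Apply Theorem 5 with $\omega=\infty$, $H=(1+Y)/\varepsilon$ and accuracy $1$. The vector $V=y+(H\lambda^*-Y)\mathbf 1$ satisfies

$$\max_a(r+\gamma PV)_{sa}\ge\lambda^*+y_s-(1-\gamma)Y+\gamma(H\lambda^*-Y)=V_s .$$

Hence $V^*\ge V$, and the returned policy has $V^\pi\ge(H\lambda^*-Y-1)\mathbf 1$. Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The average reward of $\pi$ is

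$$P_\pi^\infty r_\pi=(1-\gamma)P_\pi^\infty V^\pi\ge(\lambda^*-\varepsilon)\mathbf 1 .\qquad\square$$
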